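# A Riccati approach for incremental scaled gradient methods with ill-conditioned or singular scalings

Claude

*Autonomous unpublished manuscript*

**Abstract**

Camellini, Chouzenoux, Franchini, Pesquet and Porta proved that the incremental gradient method with a variable scaling matrix converges on smooth finite sums when the eigenvalues of the scalings are bounded above and away from zero. We determine how far this hypothesis can be relaxed. We attach a Riccati recursion to a sequence of positive semidefinite step matrices and obtain a convergence theorem with no bound on their condition numbers. Three necessary and sufficient conditions follow. The non-convex conclusion holds for a given sequence of step matrices exactly when the sequence is persistently exciting. The strictly convex conclusion holds for all step matrices within given bounds exactly when a series produced by the recursion diverges. For Kurdyka-Łojasiewicz objectives and monotone eigenvalue bounds, stationarity of all cluster points is guaranteed exactly when the ratio of the bounds is at most quadratic in the accumulated lower bound.

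**Keywords** Incremental minimization · Variable metric · Non-convex optimization · Persistent excitation · Riccati recursion · Kurdyka-Łojasiewicz inequality

## 1 Introduction

This paper concerns the minimization of a finite sum of smooth functions by an incremental gradient method in which each gradient is multiplied by a matrix. Such a matrix brings curvature information into an inexpensive iteration. Camellini et al. [4] obtain it from a Majorization-Minimization (MM) principle and use the method to train multiclass support vector machines (SVMs). Their main result, [4, Theorem 0.2], states that either the objective tends to $-\infty$, or it converges and its gradient tends to zero.

That theorem requires uniformly bounded condition numbers. It therefore excludes low-rank scalings, updates restricted to a subspace, and groups of variables whose steps decay at different rates. Our aim is to find exactly what the step matrices $P_t$ must satisfy. Their norms are assumed to have a divergent sum and summable cubes.

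**Contributions.** *(i)* We introduce a number $\rho_t$, computed by a Riccati recursion, which measures how well the past steps cover all directions. We prove a convergence theorem in terms of $\rho_t$ which contains [4, Theorem 0.2] and applies even if every $P_t$ is singular (Theorem 1). *(ii)* We show that the conclusion of [4, Theorem 0.2] holds for all problems if and only if $\liminf\rho_t>0$, and we give an elementary equivalent condition. Every sequence that violates it admits a counterexample in the same dimension (Theorem 3). *(iii)* For step matrices subject to bounds $Q_t\preceq P_t\preceq b_tI$, with $Q_t\preceq b_tI/2$, the conclusion of the strictly convex result [4, Theorem 0.3] is guaranteed if and only if $\sum b_t\rho_t^2=+\infty$ (Theorem 4). *(iv)* Under the Kurdyka-Łojasiewicz (KL) inequality we prove a last-iterate estimate that does not involve the desingularizing function (Theorem 2). For monotone bounds $a_tI\preceq P_t\preceq b_tI$ with square-summable $b_t$, it yields the exact threshold $b_t/a_t=O\big((\sum_{s<t}a_s)^2\big)$ for stationarity of all cluster points (Theorem 5).

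**Related works.** The analysis in [4] extends that of Bertsekas and Tsitsiklis [2]. For scalar steps and components bounded from below, Li, Milzarek and Qiu [7, Proposition 3.3] require only summable cubes of the steps. We use their type of estimate within an epoch and claim no novelty for this step-size condition. Convergence of the iterates under the KL inequality is studied in [7, 8, 12]. These analyses need every epoch to decrease the objective, up to an error, by a fixed multiple of the step-size times the squared gradient norm. This property is lost in our setting.

For line-search methods with unbounded condition numbers, Zoutendijk's argument gives convergence of the gradient along a subsequence [10, Section 3.2]. Singular scalings occur in essentially cyclic block coordinate methods [13] and in asynchronous schemes whose coordinates are updated comparably often [3]. These works give sufficient conditions. Powell [11] showed that coordinate minimization can keep moving near a level set without approaching a stationary point, and our counterexamples exploit the same phenomenon.

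Persistent excitation comes from adaptive control, where it characterizes uniform asymptotic stability of $\dot x=-P(t)x$ [9]. It is not necessary for mere convergence of that system [1]. Theorem 3 shows that it becomes necessary, with no rate or uniformity requested, once non-convex objectives are admitted. Our recursion is the information form of the Kalman filter [5] for a random walk, and its variational interpretation is classical. To our knowledge, its use in this setting and the three characterizations are new.

Section 2 describes the algorithm and the recursion. Section 3 contains the convergence theorems, and Section 4 the necessary and sufficient conditions. Section 5 concludes, and one proof is deferred to the Appendix.

## 2 Problem formulation

### 2.1 The incremental scaled gradient algorithm

Fix $d,m\ge1$ and consider

$$\underset{\theta\in\mathbb R^d}{\text{minimize}}\quad\Phi(\theta)=\sum_{i=1}^m\Phi_i(\theta).$$

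> **Algorithm 1** Incremental gradient algorithm with matrix steps
>
> Choose $\theta_0\in\mathbb R^d$. For $t=0,1,\dots$:
>
> 1. Choose a symmetric positive semidefinite matrix $P_t$ and let $\omega_{t,0}=\theta_t$.
> 2. For $i=1,\dots,m$, let $\omega_{t,i}=\omega_{t,i-1}-P_t\nabla\Phi_i(\omega_{t,i-1})$.
> 3. Let $\theta_{t+1}=\omega_{t,m}$.

We call $(\theta_t)$ a *run* and write $g_t=\nabla\Phi(\theta_t)$. The hypotheses of [4] on the problem are the following.

- **(A1)** Each $\nabla\Phi_i$ is $\mu_i$-Lipschitz, with $\mu_i>0$. We set $\mu=\sum_i\mu_i$.
- **(A2)** There are $C,D>0$ such that $\|\nabla\Phi_i(\omega_{t,i})\|\le C+D\|\nabla\Phi(\omega_{t,i})\|$ for all $t$ and $i$.

The conclusion of interest is:

- **(C)** Either $\Phi(\theta_t)\to-\infty$, or $\Phi(\theta_t)$ has a finite limit and $g_t\to0$. In particular, every cluster point of the run is stationary.

We recall the result to be improved.

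**Proposition 1** ([4, Theorems 0.2 and 0.3])**.** *Assume (A1) and (A2). Let $P_t=\gamma_tA_t^{-1}$, where the symmetric matrices $A_t$ have their eigenvalues in a fixed interval $[1/\chi,\chi]$, and where $\gamma_t>0$, $\sum\gamma_t=+\infty$ and $\sum\gamma_t^2<+\infty$. Then (C) holds. If, moreover, the run is bounded and $\Phi$ is strictly convex and bounded from below, the run converges to the minimizer.*

### 2.2 Matrix bounds and the Riccati recursion

We replace the hypotheses on $\gamma_t$ and $A_t$ with

- **(A3)** $\ 0\preceq Q_t\preceq P_t\preceq b_tI$, where $0<b_t\le1$, $\sum b_t=+\infty$ and $\sum b_t^3<+\infty$.

One may take $Q_t=P_t$ and $b_t=\|P_t\|$, so (A3) puts no restriction on conditioning. Since $b_t\to0$, the normalization $b_t\le1$ only discards finitely many epochs.

**Definition 1.** *Let $R_0=I$ and*

$$R_{t+1}=(R_t+Q_t)\big(I+b_t(R_t+Q_t)\big)^{-1}.$$

*We set*

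$$\rho_t=\lambda_{\min}(R_t),\qquad S_t=\sum_{s<t}b_s\rho_s^2,\qquad\tau_t=\sum_{s<t}b_s.$$

*The energy of a sequence of vectors $(u_s)$ is $\sum_sE_s(u_s,u_{s+1})$, where*

$$E_s(u,v)=\langle u,Q_su\rangle+\|v-u\|^2/b_s.$$

By the Cauchy-Schwarz inequality,

$$\|u_t-u_r\|^2\le(\tau_t-\tau_r)\sum_{s=r}^{t-1}E_s(u_s,u_{s+1})\qquad(r\le t).\tag{1}$$

**Proposition 2.** *For every $t$ and all $u,v\in\mathbb R^d$:*

*(i) $0\prec R_t\preceq I$ and $1/\rho_{t+1}\le1/\rho_t+b_t$.*

*(ii) $\langle v,R_tv\rangle=\min\big\{\|u_0\|^2+\sum_{s<t}E_s(u_s,u_{s+1}):u_t=v\big\}$, and the minimizing sequence satisfies $\|u_s\|\le\|v\|$.*

*(iii) $\langle v,R_{t+1}v\rangle+\frac1{16}b_t\rho_t^2\|u\|^2\le\langle u,R_tu\rangle+3E_t(u,v)$.*

*Proof.* Let $M=R_t+Q_t$. Then $R_{t+1}=f_t(M)$, where $f_t(x)=x/(1+b_tx)$ is increasing and $f_t(1+b_t)\le1$. This gives (i) by induction.

The function $u\mapsto\langle u,R_tu\rangle+E_t(u,v)$ is quadratic, with Hessian at least $2I/b_t$. It is minimal at $(I+b_tM)^{-1}v=v-b_tR_{t+1}v$, whose norm is at most $\|v\|$, and its minimum is $\langle v,R_{t+1}v\rangle$. This gives (ii) by induction. It also gives

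$$\begin{aligned}\langle u,R_tu\rangle+E_t(u,v)&\ge\langle v,R_{t+1}v\rangle+\|u-v+b_tR_{t+1}v\|^2/b_t\\&\ge\langle v,R_{t+1}v\rangle+\tfrac12b_t\|R_{t+1}v\|^2-E_t(u,v).\end{aligned}$$

By (i), $\rho_{t+1}\ge\rho_t/2$. Hence

$$\tfrac12b_t\|R_{t+1}v\|^2\ge\tfrac18b_t\rho_t^2\|v\|^2\ge\tfrac1{16}b_t\rho_t^2\|u\|^2-E_t(u,v),$$

and (iii) follows. □

The next estimates relate $\rho_t$ to more familiar quantities.

**Proposition 3.** *Let $a_t=\lambda_{\min}(Q_t)$ and $k_t=\sqrt{a_t/b_t}$.*

*(i) If $\sum_{s=r}^{t-1}Q_s\succeq\nu I$, then $\rho_t\ge\nu/\big(2+2(\tau_t-\tau_r)^2\big)$.*

*(ii) If $\sum a_t=+\infty$, then $S_t\to+\infty$.*

*(iii) If $(k_t)$ is nonincreasing, then $\rho_t\ge k_t/2$ and $S_t\ge\frac14\sum_{s<t}a_s$.*

*Proof.* (i) Let $v$ be a unit eigenvector of $R_t$ for $\rho_t$, and let $(u_s)$ be the minimizer in Proposition 2(ii). Its energy is at most $\rho_t$. Summing over $r\le s<t$ and using (1),

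$$\nu\le2\sum\langle u_s,Q_su_s\rangle+2\sum b_s\|v-u_s\|^2\le2\rho_t+2(\tau_t-\tau_r)^2\rho_t.$$

(ii) We have $\rho_{t+1}\ge f_t(\rho_t+a_t)\ge\rho_t+a_t-2b_t\rho_t^2-2b_t^3$. Sum over $t$ and use $\rho_t\le1$.

(iii) We have $\rho_0\ge k_0/2$. If $\rho_t\ge k_t/2$, then $\rho_{t+1}\ge f_t(k_t/2+b_tk_t^2)\ge k_t/2\ge k_{t+1}/2$, because $(1+2b_tk_t)(1-b_tk_t/2)\ge1$. □

## 3 Convergence results

The results of this section concern a single run, so $P_t$, $Q_t$ and $b_t$ may depend on the iterates.

**Theorem 1.** *Assume (A1), (A3), and one of the following:*

*(a) (A2) holds and $b_t/\rho_t\to0$;*

*(b) (A2) holds and $\Phi$ is bounded from below;*

*(c) every $\Phi_i$ is bounded from below;*

*(d) the run is bounded.*

*Then either $\Phi(\theta_t)\to-\infty$, or $\Phi(\theta_t)$ has a finite limit and $\sum b_t\rho_t^2\|g_t\|^2<+\infty$. In the second case, if $S_t\to+\infty$, then*

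$$\liminf_{t\to\infty}\|g_t\|=0,\qquad\min_{s<t}\|g_s\|^2=o(1/S_t),\qquad\langle g_t,R_tg_t\rangle\to0.\tag{2}$$

*In particular, (A1)–(A3) and $\liminf\rho_t>0$ imply (C).*

*Proof.* We only consider $t$ so large that $\mu b_t\le1/2$. Set

$$\Gamma_t=\sum_i\|\nabla\Phi_i(\theta_t)\|,\qquad\delta_t=\max_i\|\omega_{t,i}-\theta_t\|,\qquad G_t=\sum_i\nabla\Phi_i(\omega_{t,i-1}).$$

Then $\delta_t\le b_t(\Gamma_t+\mu\delta_t)$. Hence $\delta_t\le2b_t\Gamma_t$ and $\|G_t-g_t\|\le2\mu b_t\Gamma_t$.

Let $\Delta_t=\theta_{t+1}-\theta_t=-P_tG_t$. Since $P_t^2\preceq b_tP_t$,

$$\begin{aligned}-2\langle g_t,\Delta_t\rangle&=\langle g_t,P_tg_t\rangle+\langle G_t,P_tG_t\rangle-\langle G_t-g_t,P_t(G_t-g_t)\rangle\\&\ge\langle g_t,Q_tg_t\rangle+\|\Delta_t\|^2/b_t-4\mu^2b_t^3\Gamma_t^2.\end{aligned}$$

The descent lemma then gives

$$\Phi(\theta_{t+1})\le\Phi(\theta_t)-\tfrac12\langle g_t,Q_tg_t\rangle-\frac{\|\Delta_t\|^2}{4b_t}+2\mu^2b_t^3\Gamma_t^2.$$

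Put $e_t=E_t(g_t,g_{t+1})$ and $K=\max\{8,16\mu^2\}$. As $\|g_{t+1}-g_t\|\le\mu\|\Delta_t\|$,

$$K\Phi(\theta_{t+1})\le K\Phi(\theta_t)-4e_t+2K\mu^2b_t^3\Gamma_t^2.\tag{3}$$

With $W_t=\langle g_t,R_tg_t\rangle$, Proposition 2(iii) reads

$$W_{t+1}\le W_t+3e_t-\tfrac1{16}b_t\rho_t^2\|g_t\|^2.\tag{4}$$

We next control $\Gamma_t$. Under (A2),

$$\Gamma_t\le m(C+D\|g_t\|)+(mD+1)\mu\delta_t,$$

so $\Gamma_t\le2m(C+D\|g_t\|)$ for large $t$. In case (a), the last term of (3) is therefore eventually at most $K'b_t^3+\frac1{32}b_t\rho_t^2\|g_t\|^2$, for a constant $K'$.

In cases (b) and (c), apply the standard inequality $\|\nabla F\|^2\le2\mu(F-\inf F)$ to $F=\Phi$ and $F=\Phi_i$, respectively. It shows that $\Gamma_t^2=O(Y_t)$, where $Y_t=1+\Phi(\theta_t)-\inf\Phi$. By (3), $Y_{t+1}\le(1+O(b_t^3))Y_t$. Thus $(Y_t)$ and $(\Gamma_t)$ are bounded. In case (d), $(\Gamma_t)$ is bounded by continuity. In these three cases we set $K'=2K\mu^2\sup_t\Gamma_t^2$.

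In all cases, $H_t=K\Phi(\theta_t)+W_t$ eventually satisfies

$$H_{t+1}\le H_t-e_t-\tfrac1{32}b_t\rho_t^2\|g_t\|^2+K'b_t^3.\tag{5}$$

If $H_t\to-\infty$, then $\Phi(\theta_t)\to-\infty$, since $W_t\ge0$. Otherwise $(H_t)$ converges, and both $\sum e_t$ and $\sum b_t\rho_t^2\|g_t\|^2$ are finite. By (4), $(W_t)$ converges, and hence so does $\Phi(\theta_t)$.

Suppose also that $S_t\to+\infty$. The first two claims in (2) follow from

$$(S_t-S_r)\min_{r\le s<t}\|g_s\|^2\le\sum_{s\ge r}b_s\rho_s^2\|g_s\|^2,$$

by letting $t$ and then $r$ tend to infinity. Since $W_t\le\|g_t\|^2$, the limit of $(W_t)$ is zero.

Finally, if (A2) holds and $\liminf\rho_t>0$, then (a) holds and $S_t\to+\infty$. The inequality $\rho_t\|g_t\|^2\le W_t$ gives (C). □

**Remark 1.** We compare Theorem 1 with the setting of [4].

- Under the hypotheses of Proposition 1, take $Q_t=(\gamma_t/\chi)I$ and $b_t=\chi\gamma_t$. Proposition 3(iii) gives $\rho_t\ge1/(2\chi)$, so (C) is recovered.
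- The MM matrix $A_t$ of [4] may be restricted to a subspace. If $U_t$ has orthonormal columns, then $P_t=\gamma_tU_t(U_t^\top A_tU_t)^{-1}U_t^\top$ satisfies (A3) with $Q_t=(\gamma_t/\chi)U_tU_t^\top$ and $b_t=\chi\gamma_t$. Suppose that $U_t$ cycles through the parameter blocks of the SVM classes and that $(\gamma_t)$ is nonincreasing. Proposition 3(i) gives $\liminf\rho_t>0$. Thus (C) holds although every $P_t$ is singular, and each epoch factorizes only one block of $A_t$.
- The proof is unchanged if the order of the components varies between epochs.

A geometric assumption on $\Phi$ allows $\rho_t$ to tend to zero.

**Definition 2.** *The function $\Phi$ satisfies the KL inequality at $\bar\theta$ if there are $\eta>0$ and a continuous concave function $\varphi:[0,\eta)\to[0,+\infty)$, of class $C^1$ on $(0,\eta)$ and with $\varphi(0)=0$, such that*

$$\varphi'(|\Phi(\theta)-\Phi(\bar\theta)|)\,\|\nabla\Phi(\theta)\|\ge1$$

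*for all $\theta$ near $\bar\theta$ with $0<|\Phi(\theta)-\Phi(\bar\theta)|<\eta$.*

The inequality holds at every point for $C^1$ functions definable in an o-minimal structure [6]. These include the objectives tested in [4].

**Theorem 2.** *Assume (A1) and (A3), with $S_t\to+\infty$ and $S_t\sum_{s\ge t}b_s^3\to0$. If the run is bounded and $\Phi$ satisfies the KL inequality at its cluster points, then*

$$\|g_t\|^2=o\Big(\frac1{\rho_tS_t}\Big).$$

*Proof.* Theorem 1(d) shows that $\Phi(\theta_t)$ has a finite limit $\Phi_\infty$ and that $W_t\to0$. Let

$$B_t=K'\sum_{s\ge t}b_s^3,\qquad V_t=K(\Phi(\theta_t)-\Phi_\infty)+B_t+W_t.$$

By (3), $V_t-W_t$ is eventually nonincreasing, and its limit is zero. Together with (5), this gives, for large $t$,

$$\rho_t\|g_t\|^2\le W_t\le V_t,\qquad V_{t+1}\le V_t-\tfrac1{32}(S_{t+1}-S_t)\|g_t\|^2.\tag{6}$$

The set of cluster points is compact and $\Phi=\Phi_\infty$ on it. Finitely many KL neighbourhoods cover it, and their union contains all late iterates. Concavity gives $s\varphi'(s)\le\varphi(s)$, so $|\Phi(\theta_t)-\Phi_\infty|\le o(1)\|g_t\|$. Also $W_t\le\sqrt{W_t}\,\|g_t\|$. Therefore $V_t\le\varepsilon_t\|g_t\|+B_t$, with $\varepsilon_t\to0$.

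Fix $M>0$. Choose $r$ such that, for all $t\ge r$, (6) holds, $128M\varepsilon_t^2\le1$, and $2MS_{t+1}B_t\le1$. Let $t\ge r$, with the convention $1/0=+\infty$.

- If $V_t\le2B_t$, then $1/V_{t+1}\ge1/V_t\ge MS_{t+1}$.
- Otherwise $V_t\le2\varepsilon_t\|g_t\|$, and (6) gives $V_{t+1}\le V_t-M(S_{t+1}-S_t)V_t^2$. Hence $1/V_{t+1}\ge1/V_t+M(S_{t+1}-S_t)$.

By induction, $1/V_t\ge M(S_t-S_r)$. Since $M$ is arbitrary, $S_tV_t\to0$, and (6) concludes the proof. □

**Remark 2.** The condition $S_t\sum_{s\ge t}b_s^3\to0$ holds if $(b_t)$ is nonincreasing and square summable. Indeed,

$$S_t\sum_{s\ge t}b_s^3\le\tau_tb_t\sum_{s\ge t}b_s^2\le\Big(\sum_{s<t}b_s^2\Big)\Big(\sum_{s\ge t}b_s^2\Big).$$

## 4 Necessary and sufficient conditions

In every counterexample below we take $\Phi_1=\Phi$ and $\Phi_2=\dots=\Phi_m=0$. Then (A2) holds and $\theta_{t+1}=\theta_t-P_tg_t$.

### 4.1 Smooth non-convex objectives

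**Theorem 3.** *Let $(P_t)$ be a sequence satisfying (A3) with $Q_t=P_t$ and $b_t=\|P_t\|$. The following are equivalent.*

*(i) Conclusion (C) holds for every problem and every run satisfying (A1) and (A2).*

*(ii) $\liminf\rho_t>0$.*

*(iii) The sequence is persistently exciting: there are $T,\nu>0$ and $t_0$ such that, for all $t>r\ge t_0$,*

$$\sum_{s=r}^{t-1}\|P_s\|\ge T\quad\Longrightarrow\quad\sum_{s=r}^{t-1}P_s\succeq\nu I.$$

*Proof.* If (iii) holds, apply Proposition 3(i) with $T\le\tau_t-\tau_r\le T+1$ to get (ii). Theorem 1 shows that (ii) implies (i). We now assume that (iii) fails and construct a bounded $\Phi$ for which $g_t\not\to0$.

*Step 1: poorly excited intervals.* For every $n$ there are an interval $I_n$ of integers larger than $n$ and a unit vector $u$ such that

$$\sum_{I_n}\|P_t\|\ge n,\qquad\sum_{I_n}\langle u,P_tu\rangle<1/n.$$

Since $\|P_t\|\le\operatorname{tr}P_t$, there is a canonical basis vector $e$ for which the numbers $\alpha_t=\langle e,P_te\rangle\le1$ satisfy $\sum_{I_n}\alpha_t\ge n/d$ for infinitely many $n$. In particular $\sum\alpha_t=+\infty$. By shortening these intervals we obtain, for all $T,\varepsilon>0$, arbitrarily late intervals $[r,r')$ and unit vectors $u$ with

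$$T\le\sum_{r\le t<r'}\alpha_t\le T+1,\qquad\sum_{r\le t<r'}\langle u,P_tu\rangle\le\varepsilon.\tag{7}$$

*Step 2: a family of objectives.* Write $x=\langle e,\theta\rangle$ and $\lambda_j=2^{-j}/10$. Fix a smooth function $\beta:\mathbb R\to[0,1]$, supported in $[0,1]$ and equal to $1$ on $[1/3,2/3]$. Given $\zeta_j\in[0,\lambda_j]$, unit vectors $u_j$ and real numbers $c_j$, let

$$\Phi(\theta)=-\int_0^xv(s)\,ds+\sum_{j\ge0}\beta(x-5j-2)\sin(\langle u_j,\theta\rangle-c_j).$$

Here $v$ is the continuous function that equals $\lambda_0\exp(x)$ for $x\le0$, equals $\min\{\lambda_j,|x-5j-1|+\zeta_j\}$ on $[5j,5j+4]$, and is affine on $[5j+4,5j+5]$.

The function $v$ is integrable and $1$-Lipschitz. The terms of the series have disjoint supports and uniformly bounded Hessians. Hence $\Phi$ is bounded and has a Lipschitz gradient, whatever the parameters. For $5j\le x\le5j+5$, with $z=\langle u_j,\theta\rangle-c_j$,

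$$\nabla\Phi(\theta)=\big(-v(x)+\beta'(x-5j-2)\sin z\big)e+\beta(x-5j-2)\cos z\;u_j.\tag{8}$$

We start at $\theta_0=0$ and choose the parameters inductively. Suppose those of index less than $j$ are fixed, and that there is a time $t_j$ such that $x_t\le5j$ for $t\le t_j$ and $x_{t_j}\ge\max\{0,5j-2\}$. These iterates do not depend on the remaining parameters. For $j=0$, time $0$ has this property.

*Step 3: timing the arrival.* For $\zeta\in[0,\lambda_j]$, consider the nondecreasing scalar sequence

$$x_{t+1}=x_t+\alpha_tv_\zeta(x_t)\qquad(t\ge t_j),$$

where $v_\zeta=v$ on $(-\infty,5j]$ and $v_\zeta(x)=\min\{\lambda_j,|x-5j-1|+\zeta\}$ for $x\ge5j$. If $\zeta_j=\zeta$, it describes the actual run as long as it does not exceed $5j+2$. For $\zeta=0$ it never exceeds $5j+1$. For $\zeta=\lambda_j$ it tends to $+\infty$.

Set $T=3/(2\lambda_j)$ and $L=2+\|\beta'\|_\infty$. Choose $\varepsilon$ so small that $\eta=\varepsilon+\sqrt{(T+1)\varepsilon}$ satisfies $(L^2(T+1)+1)\eta\le1/20$. Take $[r,r')$ and $u$ as in (7), with $r\ge t_j$ so large that $x_r>5j+2$ when $\zeta=\lambda_j$. Since $x_r$ is continuous in $\zeta$, some $\zeta_j$ gives $x_r=5j+2$. Fix this value, and set $u_j=u$ and $c_j=\langle u,\theta_r\rangle$.

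*Step 4: crossing the support of the $j$-th term.* By (7) and the Cauchy-Schwarz inequality,

$$\sum_{r\le t<r'}\big(|\langle e,P_tu\rangle|+\langle u,P_tu\rangle\big)\le\eta.$$

Let $r\le t\le r'$, and suppose that $x_r,\dots,x_{t-1}$ lie in $[5j+3/2,5j+4]$, where $v=\lambda_j$. Since $z_r=0$, formula (8) gives $|z_s|\le L\eta\le1/20$ for $r\le s\le t$. It then gives

$$\Big|x_t-5j-2-\lambda_j\sum_{s=r}^{t-1}\alpha_s\Big|\le L^2\eta(T+1)+\eta\le\frac1{20}.\tag{9}$$

As $t$ runs from $r$ to $r'$, the quantity $\lambda_j\sum_{s=r}^{t-1}\alpha_s$ increases from $0$ to a value in $[1.5,1.6]$, by increments of at most $0.1$. Thus $x_t$ also lies in $[5j+3/2,5j+4]$, and (9) holds up to $t=r'$ by induction. In particular, $t_{j+1}=r'$ has the property required for the next stage.

At some intermediate time, $x_t-5j-2\in[0.4,0.6]$. There (8) gives $\|g_t\|\ge\cos(1/20)-1/10>1/2$. This occurs for every $j$, so (C) fails. □

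### 4.2 Strictly convex objectives

The converse in this case rests on the following result, proved in the Appendix.

**Proposition 4.** *If $(S_t)$ is bounded, there is a sequence of unit vectors with finite energy.*

**Theorem 4.** *Let $(b_t)$ be as in (A3) and let $0\preceq Q_t\preceq b_tI/2$. The following are equivalent, where (ii) and (iii) range over all problems satisfying (A1) and all step matrices with $Q_t\preceq P_t\preceq b_tI$.*

*(i) $\sum b_t\rho_t^2=+\infty$.*

*(ii) Every bounded run has a stationary cluster point.*

*(iii) If $\Phi$ is strictly convex, every bounded run converges to its minimizer.*

*If (i) fails, then (iii) fails for $\Phi=\frac12\|\cdot\|^2$ and some positive definite matrices $P_t$.*

*Proof.* Theorem 1(d) shows that (i) implies (ii). It also shows that $\Phi(\theta_t)$ converges along every bounded run. Under (ii) and strict convexity, the limit is therefore $\min\Phi$, and the minimizer is the only cluster point. This proves (iii).

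Suppose that (i) fails, and take $(u_t)$ from Proposition 4. The matrices $Q_t'=(1-2^{-t})Q_t+2^{-t-1}b_tI$ are positive definite and satisfy $Q_t\preceq Q_t'\preceq b_tI/2$. With $d_t=u_{t+1}-u_t$, the numbers

$$e_t'=\langle u_t,Q_t'u_t\rangle+\|d_t\|^2/b_t$$

are summable. Choose $r$ with $\sum_{t\ge r}e_t'\le1/100$, and set

$$P_t=\tfrac12b_tI\quad(t<r),\qquad P_t=Q_t'+\tfrac12b_t(I-u_tu_t^\top)\quad(t\ge r).$$

Let $\Phi=\frac12\|\cdot\|^2$, and let $\theta_0$ be the multiple of $u_r$ for which $\theta_r=u_r$. Put $p_t=\langle\theta_t,P_t\theta_t\rangle$. Then $\|\theta_{t+1}\|^2\le\|\theta_t\|^2-p_t$, so $\sum_{t\ge r}p_t\le1$ and $\|\theta_t\|\le1$ for $t\ge r$.

For $t\ge r$, write $\theta_t=\langle u_t,\theta_t\rangle u_t+y_t$. We have

$$\|y_t\|^2\le2p_t/b_t,\qquad\|P_t\theta_t\|^2\le b_tp_t,\qquad|\langle u_t,P_t\theta_t\rangle|\le\sqrt{e_t'p_t}.$$

Moreover $\langle d_t,u_t\rangle=-\|d_t\|^2/2$. Consequently,

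$$\big|\langle u_{t+1},\theta_{t+1}\rangle-\langle u_t,\theta_t\rangle\big|=\big|\langle d_t,\theta_t-P_t\theta_t\rangle-\langle u_t,P_t\theta_t\rangle\big|\le\tfrac12e_t'+4\sqrt{e_t'p_t}.$$

These bounds sum to at most $1/200+4/10<1/2$. Hence $\|\theta_t\|\ge\langle u_t,\theta_t\rangle>1/2$ for all $t\ge r$. □

### 4.3 Kurdyka-Łojasiewicz objectives

**Theorem 5.** *Let $d\ge2$ and $0<a_t\le b_t\le1$. Assume that $(b_t)$ and $(a_t/b_t)$ are nonincreasing, $\sum a_t=+\infty$ and $\sum b_t^2<+\infty$. Set $\Lambda_t=\sum_{s<t}a_s$. The following are equivalent.*

*(i) $b_t/a_t=O(\Lambda_t^2)$.*

*(ii) For all problems satisfying (A1) and all step matrices with $a_tI\preceq P_t\preceq b_tI$, a bounded run has only stationary cluster points whenever the KL inequality holds at these points.*

*If $\limsup b_t/(a_t\Lambda_t^{2+\varepsilon})>0$ for some $\varepsilon>0$, then (ii) fails for an objective that coincides with a polynomial on a box containing the run.*

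*Proof.* Let $Q_t=a_tI$ and $k_t=\sqrt{a_t/b_t}$. Proposition 3(iii) gives $\rho_tS_t\ge k_t\Lambda_t/8$. So (i) implies (ii), by Theorem 2 and Remark 2.

Suppose that (i) fails, that is, $\liminf k_t\Lambda_t=0$. It suffices to treat $d=2$, since the objective may ignore further coordinates.

*Step 1: the objective.* Let $\psi$ be an odd $C^1$ function on $[-3,3]$, to be chosen in Step 2. We require $\psi'$ to be $\frac12$-Lipschitz, zero at $0$, and positive and nondecreasing on $(0,3]$. Set

$$\Phi(x,y)=\psi(y)+x^2y\qquad\text{on }[-2,2]^2,$$

and extend $\Phi$ by means of a smooth cut-off, so that (A1) holds.

The origin is the only stationary point in the square, so the KL inequality needs checking only there. Let $s=|\Phi(x,y)|=\psi(|y|)+x^2|y|$. If $\psi(|y|)\ge s/2$, then $\|\nabla\Phi\|\ge\psi'(\psi^{-1}(s/2))$. Otherwise,

$$\|\nabla\Phi\|\ge\max\{x^2,|xy|\}\ge(x^2|y|)^{2/3}\ge(s/2)^{2/3}.$$

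The inequality therefore holds with $\varphi(s)=2\psi^{-1}(s/2)+6(s/2)^{1/3}$.

On $\Omega=[0,1]\times(0,1]$, the partial derivatives satisfy

$$\Phi\le\Phi_y\le2,\qquad\Phi_x^2\le4\Phi_y,\qquad\|\nabla\Phi\|^2\le6\Phi_y.\tag{10}$$

The run starts at $(0,1)$. It alternates between waiting on the axis $x=0$ and making an excursion to $x=1$.

*Step 2: waiting.* From a point $(0,y_r)$ with $0<y_r\le1$, use $P_t=a_tI$. Then $x_t=0$ and $y_{t+1}=y_t-a_t\psi'(y_t)>0$. The update maps are increasing, so comparison with the sequence started at $z$ gives

$$y_t\ge z-\Lambda_t\psi'(z)\qquad(0<z\le y_r).\tag{11}$$

We choose $\psi$ so that, whatever $r$ and $y_r$, waiting forever would give

$$\limsup_{t\to\infty}\psi(y_t)/k_t=+\infty.\tag{12}$$

Take increasing times $t_n$, $n\ge0$, with $\Lambda_{t_n}\ge1$ and $k_{t_n}\Lambda_{t_n}\le32^{-n}$. Let $\psi'=4^{-n}/(8\Lambda_{t_n})$ on $[4^{-n},3\cdot4^{-n}]$, and interpolate affinely between these intervals. This meets the requirements of Step 1. For large $n$, (11) with $z=3\cdot4^{-n}$ gives $y_{t_n}\ge2\cdot4^{-n}$. Hence $\psi(y_{t_n})\ge16^{-n}/(8\Lambda_{t_n})\ge2^nk_{t_n}/8$, which proves (12).

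Under the last hypothesis of the theorem, take instead $\psi(y)=cy^N$, with $N\ge3$ odd, $N/(N-2)<1+\varepsilon/2$, and $c>0$ small. For large $t$, choose $z$ in (11) with $\Lambda_t\psi'(z)=z/2$. This gives $\psi(y_t)\ge c'\Lambda_t^{-N/(N-2)}$ with $c'>0$, and (12) follows again.

*Step 3: admissible steps.* Let $g=(\Phi_x,\Phi_y)\ne0$ be the current gradient and $g^\perp=(\Phi_y,-\Phi_x)$. Suppose $k_t\le1/2$ and $|\sigma|\le1$. In the orthonormal basis $(g/\|g\|,g^\perp/\|g\|)$, consider

$$P_t=\begin{pmatrix}2a_t&-\frac\sigma2\sqrt{a_tb_t}\\-\frac\sigma2\sqrt{a_tb_t}&b_t/2\end{pmatrix}.$$

The matrix $P_t-a_tI$ has positive diagonal and nonnegative determinant, and $\operatorname{tr}P_t\le b_t$. Thus $a_tI\preceq P_t\preceq b_tI$. The resulting step is $-2a_tg+\frac\sigma2\sqrt{a_tb_t}\,g^\perp$, with squared length at most $2a_tb_t\|g\|^2$. If $\mu b_t\le1$, it lowers $\Phi$ by an amount between $a_t\|g\|^2$ and $3a_t\|g\|^2$.

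At a point of $\Omega$, put $h_t=\frac14\sqrt{a_tb_t}\,\Phi_y\le1$. By (10), the decrease of $\Phi$ is at most $72k_th_t$, and the step has length at most $5k_t$. The increment of $x$ is $-2a_t\Phi_x+2\sigma h_t$. If $\Phi\ge256k_t^2$, then (10) gives $|2a_t\Phi_x|\le h_t$, so a suitable $\sigma$ produces any increment in $[-h_t,h_t]$.

*Step 4: excursions.* By (12), we can wait until a time $r$ with $\mu b_r\le1$ and $\Phi(\theta_r)\ge600k_r$. Since $\Phi(\theta_r)\le\psi(1)\le1$, we have $k_r\le1/600$. Now increase $x$ by $h_t$ at each step until $x=1$. Then decrease it by $h_t$ at each step until $x=0$. In each direction the last increment is shortened if necessary.

The numbers $h_t$ used in this excursion sum to at most $4$, so the total decrease of $\Phi$ is at most $288k_r$. By induction on the steps, each new iterate lies in $[-2,2]^2$, has $0\le x\le1$, and satisfies $300k_r\le\Phi\le\psi(1)$. These inequalities put it in $\Omega$ and make Step 3 applicable again.

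The excursion ends in finite time, because $h_t\ge75k_ra_t$ and $\sum a_t=+\infty$. We then resume waiting. The run is bounded and meets the segment $\{1\}\times[0,1]$ infinitely often. Since $\Phi_y\ge1$ on that segment, it has a non-stationary cluster point. □

**Remark 3.** Let $d\ge2$, $1/2<p\le1$ and $q\ge p$. Suppose the eigenvalues of $P_t$ are only known to lie in $[\frac12(t+1)^{-q},(t+1)^{-p}]$. Proposition 1 covers $q=p$. The exact ranges are given in Table 1.

| Guarantee | Holds if and only if |
|---|---|
| Conclusion (C) under (A1) and (A2) | $q=p$ |
| All cluster points of bounded runs are stationary, for KL objectives | $q\le(2+p)/3$ |
| Bounded runs converge to the minimizer, for strictly convex objectives | $q\le1$ |

Table 1: Admissible decay of the smallest eigenvalue.

For $q>p$, the first guarantee fails by Theorem 3, applied to diagonal matrices with one fixed entry at each bound. For $q\le1$, the other two rows follow from Theorem 5 and from Theorem 4 with Proposition 3(ii). For $q>1$, both fail for $\Phi=\frac12\|\cdot\|^2$ and $P_t=\frac12(t+1)^{-q}I$.

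## 5 Conclusions

The uniform eigenvalue bounds in [4, Theorems 0.2 and 0.3] can be replaced with conditions on a single Riccati recursion. The non-convex theorem requires exactly $\liminf\rho_t>0$, the strictly convex theorem requires exactly $\sum b_t\rho_t^2=+\infty$, and KL objectives have an intermediate threshold.

The three converses differ in scope. Theorem 3 applies to each individual sequence of step matrices, and its counterexample has unbounded iterates. Theorems 4 and 5 apply to classes of sequences defined by bounds, and their counterexamples have bounded iterates. We leave open the corresponding questions for individual sequences in the strictly convex and KL cases.

## Appendix: Proof of Proposition 4

We glue together the minimizers of Proposition 2(ii) with cut-off functions.

Let $S_\infty=\lim S_t<+\infty$. Since $\sum b_t=+\infty$, we have $\liminf\rho_t=0$. Proposition 2(i) gives $\rho_t-\rho_{t+1}\le b_t\rho_t^2$, so $\rho_t\le S_\infty-S_t\to0$. Fix $t_*$ such that $\rho_t\le1/100$ for $t\ge t_*$.

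It suffices to construct, for each $N>t_*$, unit vectors $u_{t_*},\dots,u_N$ whose energy is bounded independently of $N$. A diagonal extraction then gives an infinite sequence with finite energy, and the terms before $t_*$ can be chosen arbitrarily.

**(i) Partition of the time interval.** Set $n_0=N$. Given $n_j\ge t_*$, let $\ell_j=1/(100\rho_{n_j})\ge1$. Let $n_{j+1}$ be the largest $n\ge t_*$ with $\tau_{n_j}-\tau_n\ge\ell_j$. If there is none, set $J=j$ and $n_{J+1}=t_*$, and stop. Since $b_t\le1$,

$$\tau_{n_j}-\tau_{n_{j+1}}\le2\ell_j\qquad(0\le j\le J).$$

Let $j<J$. Proposition 2(i) gives $100\ell_j\le100\ell_{j+1}+2\ell_j$, so $\ell_j\le2\ell_{j+1}$. For $n_{j+1}\le s<n_j$, it also gives $1/\rho_s\le100\ell_{j+1}+2\ell_j\le2/\rho_{n_{j+1}}$. Therefore

$$S_{n_j}-S_{n_{j+1}}\ge\frac{\ell_j\rho_{n_{j+1}}^2}4=\frac{\rho_{n_{j+1}}^2}{400\rho_{n_j}}.$$

By the arithmetic-geometric mean inequality, $\rho_{n_{j+1}}\le\frac12\rho_{n_j}+200(S_{n_j}-S_{n_{j+1}})$. Summing over $j$ yields

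$$\sum_{j=0}^J\rho_{n_j}\le2+400S_\infty.\tag{13}$$

**(ii) Gluing.** Let $\xi_j$ be a unit eigenvector of $R_{n_j}$ for $\rho_{n_j}$, with signs chosen so that $\langle\xi_{j-1},\xi_j\rangle\ge0$. Let $(v_s^j)_{s\le n_j}$ be the minimizer of Proposition 2(ii) ending at $\xi_j$. Its energy is at most $\rho_{n_j}$, and $\|v_s^j\|\le1$. By (1),

$$\|v_s^j-\xi_j\|\le1/5\qquad\text{whenever }0\le\tau_{n_j}-\tau_s\le4\ell_j.\tag{14}$$

Put $w_s=v_s^0$ on $[n_1,n_0]$. For $1\le j\le J$ and $n_{j+1}\le s\le n_j$, put

$$w_s=\chi_sv_s^{j-1}+(1-\chi_s)v_s^j,\qquad\chi_s=\max\Big\{0,\,1-\frac{2(\tau_{n_j}-\tau_s)}{\ell_{j-1}}\Big\}.$$

The definitions agree at common endpoints. Indeed, on this interval $\chi_{n_j}=1$, and $\chi_{n_{j+1}}=0$ if $j<J$, because $\ell_{j-1}\le2\ell_j$.

Estimate (14) applies to $v_s^j$ on the whole interval, and to $v_s^{j-1}$ wherever $\chi_s>0$. Every convex combination of $\xi_{j-1}$ and $\xi_j$ has norm at least $1/\sqrt2$. Hence $\|w_s\|\ge1/\sqrt2-1/5>1/2$ for all $s$.

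**(iii) Energy bound.** On $[n_{j+1},n_j]$ with $j\ge1$,

$$w_{s+1}-w_s=\chi_s(v_{s+1}^{j-1}-v_s^{j-1})+(1-\chi_s)(v_{s+1}^j-v_s^j)+(\chi_{s+1}-\chi_s)(v_{s+1}^{j-1}-v_{s+1}^j).$$

The increments $\chi_{s+1}-\chi_s$ lie in $[0,2b_s/\ell_{j-1}]$ and sum to at most $1$. By convexity, the energy of $w$ on this interval is at most

$$2\rho_{n_{j-1}}+2\rho_{n_j}+8\sum_s\frac{(\chi_{s+1}-\chi_s)^2}{b_s}\le1602\rho_{n_{j-1}}+2\rho_{n_j}.$$

On $[n_1,n_0]$ it is at most $\rho_{n_0}$.

Finally, set $u_s=w_s/\|w_s\|$. Since

$$\|u_{s+1}-u_s\|^2\le\frac{\|w_{s+1}-w_s\|^2}{\|w_s\|\,\|w_{s+1}\|},$$

normalization multiplies the energy by at most $4$. By (13), the energy of $u_{t_*},\dots,u_N$ is at most $4\cdot1604\,(2+400S_\infty)$, which does not depend on $N$. □
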